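\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}

\title{On sharp rounding guarantees for D-optimal design in general spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional volume sampling (PVS) turns an approximate D-optimal design for $p$ parameters into a design with $k$ points. It loses at most a factor $k^p(k-p)!/k!$ on the determinant, which means a D-efficiency of $1-\Theta(p/k)$. We improve this guarantee in two ways, for every design space and every prior. First, sampling only the fractional parts of the weights gives a D-efficiency of at least $1-p^2(p+1)/(16k(k-p))$. The rate $p^3/k^2$ and the constant $1/16$ are optimal. For polynomial regression in a fixed number of variables, the same sampler achieves $1-O(p^2/k^2)$ on a region of any shape. Second, when $k$ is proportional to $p$, a two-stage algorithm gains a factor $\exp(c\sqrt p/\log p)$ over the PVS guarantee. In that range, no method can always gain more than $\exp(C\sqrt p\log p)$.
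\end{abstract}

\noindent{\it Keywords:} Bayesian D-optimal design; rounding; volume sampling; stable polynomials.

\section{Introduction}

An experimenter who can afford $k$ measurements of a linear model with $p$ parameters must decide where to take them. The candidate locations form a design space $\Omega$, which may be a finite list, a region with a curved boundary, or a combination of the two. The D-criterion asks for the $k$ locations whose information matrix has the largest determinant. The usual approach is to allow real numbers of measurements, solve the resulting convex problem, and round the solution.

The reference guarantee for the rounding step is that of proportional volume sampling (PVS) \cite{NST,DWH,DLM}. Poinas and Bardenet \cite{PB} proved that on a general design space, and with any prior, PVS loses at most a factor $k^p(k-p)!/k!$ on the determinant. They also observed that its samples remain visibly suboptimal.

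In this paper, we ask how much of that loss is unavoidable. Section~\ref{s:back} reviews the known bounds. In Section~\ref{s:frac}, we study a variant of PVS that randomizes only the fractional parts of the weights. Its loss decays like $1/k^2$ instead of $1/k$, uniformly over design problems, and an explicit example shows that its leading constant is the best possible. When $k$ is comparable to $p$, this variant may gain nothing. Section~\ref{s:two} treats that range by solving the convex problem a second time, with a random sample playing the role of a prior. The gain is superpolynomial in $p$, and its logarithm is optimal up to a factor $\log^2p$. For large $p$, the two results together improve the bound of \cite{PB} for every budget and every prior.

\section{Background and related work}\label{s:back}

\subsection{D-optimal design and its relaxation}

Let $\Omega$ be a compact metric space, and let $\phi:\Omega\to\R^p$ be continuous with linearly independent coordinates. Let $\Lambda\succeq0$ be a prior precision matrix, possibly zero, and let $k\ge p\ge2$. For a design $X\in\Omega^k$ and a measure $\nu$ on $\Omega$, set
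\[
M_X=\sum_{x\in X}\phi(x)\phi(x)^T,\qquad G_\nu=\int\phi\phi^T\,d\nu,\qquad
\Rel=\max_{\nu(\Omega)=k}\det(\Lambda+G_\nu).
\]
No design has a determinant larger than $\Rel$. We define the \emph{loss} of a possibly random design by
\[
\cL(X)=\log\Big(\Rel\cdot\E\big[\det(\Lambda+M_X)^{-1}\big]\Big)\ge0 .
\]
The D-efficiency of $X$ is $(\det(\Lambda+M_X)/\max_{X'}\det(\Lambda+M_{X'}))^{1/p}$. By Jensen's inequality, its expectation is at least $e^{-\cL(X)/p}$.

Let $\nu_\star$ be a finitely supported maximizer, and let $H=\Lambda+G_{\nu_\star}$. The effective dimension is $d=\tr(H^{-1}G_{\nu_\star})\in(0,p]$. First-order optimality \cite{KW,Puk} gives
\begin{equation}\label{e:KW}
\phi(x)^TH^{-1}\phi(x)=d/k\qquad\text{on the support of }\nu_\star .
\end{equation}
Let $N$ be an upper bound on the dimension of the span of the products $\phi_i\phi_j$. One can always take $N=p(p+1)/2$. Carath\'eodory's theorem for cones writes $G_{\nu_\star}$ using at most $N$ of the support points, and \eqref{e:KW} shows that the total mass is still $k$. We thus assume that $\nu_\star=\sum_i\nu_i\delta_{x_i}$ has at most $N$ atoms.

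Compactness only serves to make $\nu_\star$ exist. On any measurable space, a measure $\nu$ of mass $k$ with $\phi\in L^2(\nu)$ has the same mass and Gramian as some finitely supported measure. If $G_\nu$ is nonsingular, applying our results to that finite set gives guarantees relative to $\det(\Lambda+G_\nu)$, as in \cite{PB}.

By \emph{polynomial time}, we mean that, given $\nu_\star$, an algorithm uses polynomially many (in $p$ and $k$) arithmetic operations and exact solutions of convex programs in at most $N$ variables.

\subsection{The guarantee of volume sampling}

Write $(k)_j=k!/(k-j)!$ and $\gamma_{k,p}=(k)_p/k^p$. PVS of size $k$ has density proportional to $\det(\Lambda+M_X)$ with respect to $\nu_\star^{\otimes k}$. Proposition~3.3 of \cite{PB} states that it satisfies
\begin{equation}\label{e:PB}
\cL(X)\le\log\frac1{\gamma_{k,p}}-\log\Big(1+\frac{p-1}{k-p+1}\big[1-\det(G_{\nu_\star}H^{-1})\big]\Big).
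\end{equation}
The right-hand side lies between $\log(1/\gamma_{k,p-1})$ and $\log(1/\gamma_{k,p})$. For finite $\Omega$ and $\Lambda=0$, the same factor $\gamma_{k,p}$ is obtained by Singh and Xie \cite{SX} and, through interlacing polynomials, by Lau, Wang and Zhou \cite{LWZ}. With a prior, Derezi\'nski, Liang and Mahoney \cite{DLM} obtain a D-efficiency of $1-O(d/k+\sqrt{\log(k/d)/k})$.

To compare bounds, we use the function
\[
\psi(t)=t+(1-t)\log(1-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)},\qquad 0\le t\le1 .
\]
It satisfies $t^2/2\le\psi(t)\le t^2$ and $k\psi(d/k)=-\int_0^d\log(1-x/k)\,dx$. Comparing this integral with a sum gives
\begin{equation}\label{e:psi}
k\psi\Big(\frac{p-1}k\Big)\le\log\frac1{\gamma_{k,p}}\le k\psi\Big(\frac pk\Big)\le\log\frac1{\gamma_{k,p}}+1+\log k .
\end{equation}

\subsection{The cases of very small and very large budgets}

For $k=p$ and $\Lambda=0$, the factor $p!/p^p$ goes back to Dvoretzky and Rogers \cite{DR}; see also \cite{Nik}. Pe\l czy\'nski and Szarek \cite{PS} used the bound on the number of atoms to gain a factor that tends to $e$; see \cite{FNZ} for a probabilistic proof. Zhang \cite{Zha} found the exact exponential rate for $k=p$ when the number of atoms is proportional to $p$.

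At the other extreme, fix the problem and let $k\to\infty$. Classical apportionment rules then lose $O(k^{-2})$ in D-efficiency, with a constant that depends on the problem \cite{PR}, \cite[Chapter~12]{Puk}. Our concern is the worst case over all problems, at finite $k$.

\section{Proportional volume sampling of the fractional weights}\label{s:frac}

\subsection{Definition}

Let $\pi_i=\nu_i-\lfloor\nu_i\rfloor$, $\mathcal I=\{i:\pi_i>0\}$, and let $r$ be the integer $\sum_i\pi_i$. There are weights $w_i>0$ such that the distribution on $r$-subsets $S\subset\mathcal I$ proportional to $w^S=\prod_{i\in S}w_i$ includes each $i$ with probability $\pi_i$ \cite{CDL}. It is called \emph{conditional Poisson sampling}.

\begin{defin}
For $S\subset\mathcal I$ with $|S|=r$, let $X_S$ be the design with $\lfloor\nu_i\rfloor+\mathbf 1_{i\in S}$ copies of $x_i$. \emph{Fractional PVS} returns $X_S$ with probability proportional to $w^S\det(\Lambda+M_{X_S})$.
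\end{defin}

The design has exactly $k$ points. The distribution of $S$ belongs to the hard-core family of \cite{NST,DLM}, with the integer parts moved into the prior. Its normalizing constant is positive, as the next proof shows.

\subsection{Fractional PVS and optimal designs}

\begin{prop}\label{p:frac}
For every prior, fractional PVS satisfies
\begin{equation}\label{e:frac}
\cL(X)\le\sum_i\Big[\pi_i\,\psi\Big(\frac dk\Big)-\psi\Big(\frac{\pi_id}k\Big)\Big]\le k\psi\Big(\frac dk\Big).
\end{equation}
In particular,
\begin{align}
\cL(X)&\le\frac{Nd^2}{8k(k-d)}\le\frac{p^3(p+1)}{16k(k-p)}&&\text{if }k>p,\label{e:large}\\
\cL(X)&\le k\psi(p/k)-N\psi(p/N)&&\text{if }k\le N/2.\label{e:small}
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{a:frac}. We write the normalizing constant as an inner product of two real stable polynomials, and apply an inequality of Anari and Oveis Gharan \cite{AO}.
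\end{proof}

For $k\gg p\gg1$, the bound \eqref{e:PB} is about $p^2/(2k)$, and \eqref{e:large} divides it by about $4k/N$. The gain is largest when $N$ is small. For the polynomials of degree at most $m$ in $s$ variables, on any region with nonempty interior, one can take $N=\binom{2m+s}s\le2^sp$. A D-efficiency of $1-\eps$ then needs $O(2^{s/2}p/\sqrt\eps)$ points, whereas \eqref{e:PB} asks for order $p/\eps$. For instance, the quadratic mixture experiment in \cite[Section~4.3.1]{PB} has $p=6$, $N=15$ and $k=30$. There, the guaranteed D-efficiency rises from $0.914$ to $0.984$.

\subsection{Two worst-case design spaces}

The next result shows that \eqref{e:large} is asymptotically exact, even without a prior.

\begin{prop}\label{p:had}
Let $q=4^j$ with $j\ge2$, and let $p=q+\frac32\sqrt q-1$. There is a finite design problem with $p$ parameters and $\Lambda=0$ such that, whenever $k$ is an odd multiple of $q^2/4$, every design satisfies
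\[
\cL(X)\ge\frac{q^4}{16k(k+q^2)} .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{a:had}. The example is built from mutually unbiased bases.
\end{proof}

The ratio of this bound to the right-hand side of \eqref{e:large} tends to $1$ when $q\to\infty$ and $k/p^2\to\infty$. Hence no rounding method has a better constant than $1/16$. For smaller budgets, we use Gaussian features, in the spirit of the examples for $k=p$ in \cite{PS,Zha}.

\begin{prop}\label{p:gauss}
There is an absolute constant $C$ with the following property. For all $2\le p\le k\le n/2$, there is a design problem with $n$ candidate points and $\Lambda=0$ in which every design satisfies
\[
\cL(X)\ge k\psi(p/k)-n\psi(p/n)-C\sqrt k\log n .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{a:gauss}.
\end{proof}

With $n=N$, this shows that \eqref{e:small} is exact to leading order when $p$, $k$ and $N$ grow proportionally. With $n=2k^2$, it shows that no general bound can beat \eqref{e:PB} by more than $O(\sqrt k\log k)$.

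\subsection{Efficient simulation}\label{s:sim}

Write $A_i=\phi(x_i)\phi(x_i)^T$ and $\Lambda_0=\Lambda+\sum_i\lfloor\nu_i\rfloor A_i$. A determinant is affine in the coefficient of each rank-one term, so
\[
\sum_{S\subset\mathcal I}z^{|S|}w^S\det\Big(\Lambda_0+\sum_{i\in S}A_i\Big)
=\prod_{i\in\mathcal I}(1+zw_i)\,\det\Big(\Lambda_0+\sum_{i\in\mathcal I}\frac{zw_i}{1+zw_i}A_i\Big).
\]
Interpolation in $z$ gives the normalizing constant. The same formula applies once some indices have been selected or discarded, so $S$ can be sampled one index at a time, in polynomial time. One can also choose at each step the branch with the larger expected determinant under conditional Poisson sampling. By \eqref{e:bethe} below, this gives a deterministic design that satisfies Proposition~\ref{p:frac}.

\section{A two-stage algorithm for small budgets}\label{s:two}

When $k=O(p)$ and $N=p(p+1)/2$, the bounds \eqref{e:small} and \eqref{e:PB} differ by only $O(\log p)$. Proposition~\ref{p:gauss} leaves room for a gain of order $\sqrt p\log p$. We now obtain that gain, up to logarithmic factors, on every design space.

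\subsection{Using a random sample as a prior}\label{s:algo}

Suppose first that $\Lambda=0$. A linear change of the features does not affect the loss. By \eqref{e:KW}, we may thus identify $\nu_\star/k$ with a finitely supported probability measure $\mu$ on \emph{unit} vectors such that
\begin{equation}\label{e:iso}
G_\mu=\int vv^T\,d\mu(v)=I/p,\qquad \Rel=(k/p)^p .
\end{equation}
One run of the algorithm has four steps.
\begin{enumerate}
\item Draw $u_1,\dots,u_k$ independently from $\mu$, and set $M=\sum_au_au_a^T$.
\item For each $t\in\{0,1/k,\dots,p/k\}$, find a probability measure $\mu_t$ that attains
\[
V(t)=\max_{\mu'}\log\det(tM+pG_{\mu'}),
\]
where $\mu'$ ranges over probability measures on the support of $\mu$.
\item For each such $t$ and each $j\in\{0,\dots,p\}$, consider the random design that independently keeps each $u_a$ with probability $j/p$, and otherwise replaces it by a draw from $\mu_t$. Fix its points one at a time, without decreasing the expected determinant.
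\item Return the best design found.
\end{enumerate}
Step~2 is a relaxed Bayesian design problem with prior $tM$. It moves weight toward the directions that the first sample covers poorly. Fixing some variables at random and optimizing the others is a known way to beat a random assignment in constraint satisfaction \cite{Bar}. The difficulty here is that moving weight destroys \eqref{e:iso}, which costs determinant in turn.

\subsection{The guarantee of the two-stage algorithm}

Throughout, $\tau=p/k$.

\begin{prop}\label{p:two}
There are absolute constants $c,C>0$ such that, for every design problem and every prior, one can sample in polynomial time a design with
\[
\cL(X)\le\log\frac1{\gamma_{k,p}}-c\,\tau^3\frac{\sqrt p}{\log p}+C\log k .
\]
When $\Lambda=0$, the factor $\tau^3$ can be replaced by $\tau^2$.
\end{prop}
\begin{proof}
See Appendix~\ref{a:two}. We take the best of several runs, and reduce the Bayesian case to $\Lambda=0$ with the help of Proposition~\ref{p:frac}.
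\end{proof}

For $k\le Kp$ and $p$ large, the determinant guarantee \eqref{e:PB} thus improves by a factor $\exp(c_K\sqrt p/\log p)$. By Proposition~\ref{p:gauss}, it cannot improve by more than $\exp(C_K\sqrt p\log p)$. For any fixed $\eps>0$, the gain stays superpolynomial up to $k=p^{7/6-\eps}$, and up to $k=p^{5/4-\eps}$ when $\Lambda=0$.

The main work is to measure the benefit of Step~2. Its benchmark is
\[
\Phi(t)=\min_{s>0}\big\{s-k-k\log(s/k)+p\log(1+st/p)\big\},
\]
the value that the Marchenko--Pastur law predicts for $\log\det(I+tM)$.

\begin{prop}\label{p:key}
For every finitely supported $\mu$ on unit vectors with $G_\mu=I/p$,
\[
g:=\max_{0\le t\le\tau}\big(\E V(t)-\Phi(t)\big)\ \ge\ c\,\tau^2\frac{\sqrt p}{\log p}-1,
\]
where $c>0$ is an absolute constant.
\end{prop}
\begin{proof}
See Appendix~\ref{a:key}. If $g$ is small, the inner products between support points have a small fourth moment. We then construct a bounded reweighting of $\mu$ that correlates with the fluctuations of $(I+tM)^{-1}$ and barely changes $G_\mu$.
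\end{proof}

\begin{corr}
For all large $p$, all $k\ge p$ and all priors, one of Propositions~\ref{p:frac} and~\ref{p:two} gives a strictly smaller bound than \eqref{e:PB}.
\end{corr}
\begin{proof}
For $k\le4p$, use Proposition~\ref{p:two}. For $k>4p$, take $N=p(p+1)/2$, and note that the bound \eqref{e:PB} is at least $k\psi((p-2)/k)$. If $k\le N/2$, use \eqref{e:small} and
\[
k\psi(p/k)-k\psi((p-2)/k)\le2\log(4/3)<p/(p+1)\le N\psi(p/N).
\]
If $k>N/2$, then \eqref{e:large} is at most $p^2/(3k)$, which is less than $(p-2)^2/(2k)$.
\end{proof}

\section{Conclusion}

The D-optimality guarantee of PVS can be improved at every budget once the model is large. For $k\gg p^2$, the worst-case loss of D-efficiency is at most $(1+o(1))p^3/(16k^2)$, and this is attained along an infinite family of pairs $(p,k)$. For $k=O(p)$, the best possible improvement of the determinant guarantee is a factor $\exp(p^{1/2+o(1)})$.

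Some gaps remain. The two bounds on the exponent for $k=O(p)$ differ by a factor $\log^2p$. We do not claim that the power of $\tau$ in Proposition~\ref{p:two} is optimal, and its constants make it an asymptotic result, unlike Proposition~\ref{p:frac}. Finally, we have not treated A-optimality, where the known factor $k/(k-p+1)$ is already exact for $\Lambda=0$ \cite{NST}.

\appendix

\section{Proof of Proposition~\ref{p:frac}}\label{a:frac}

A real polynomial is \emph{stable} if it has no zero whose coordinates all lie in the open upper half-plane. For a polynomial $P$ with nonnegative coefficients, let $\capa_\ell P=\inf_{y>0}P(y)/\prod_iy_i^{\ell_i}$. We use the following theorem of \cite{AO}; see \cite{SV} for closely related bounds. If $P=\sum_TP_Ty^T$ and $Q=\sum_TQ_Ty^T$ are multiaffine and stable, with nonnegative coefficients, then for all $\ell_i\in[0,1]$,
\begin{equation}\label{e:AO}
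\sum_TP_TQ_T\ge\capa_\ell P\cdot\capa_\ell Q\cdot\prod_i\ell_i^{\ell_i}(1-\ell_i)^{1-\ell_i}.
\end{equation}

Let $S$ follow conditional Poisson sampling. With the notation of Section~\ref{s:sim}, set
\[
P(y)=\det\Big(\Lambda_0+\sum_{i\in\mathcal I}y_iA_i\Big),\qquad Q(y)=\E\prod_{i\in S}(1+y_i).
\]
Both polynomials are multiaffine with nonnegative coefficients. The first is stable because the $A_i$ are positive semidefinite and $P(\pi)=\Rel>0$ \cite{BB}. The second is stable because it is proportional to an elementary symmetric polynomial in the variables $w_i(1+y_i)$. Since $Q_T=\mathbb P(T\subset S)$, the left-hand side of \eqref{e:AO} is $\E\det(\Lambda+M_{X_S})$.

Let $\delta=d/k\le1$ and $\ell_i=\delta\pi_i$. By \eqref{e:KW}, $\ell_i=\pi_i\,\partial_i\log P(\pi)$. As $\log P$ is convex in the variables $\log y_i$, the infimum defining $\capa_\ell P$ is attained at $y=\pi$. Thus $\capa_\ell P=\Rel\prod_i\pi_i^{-\ell_i}$. Jensen's inequality gives $Q(y)\ge\prod_i(1+y_i)^{\pi_i}$, so
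\[
\capa_\ell Q\ge\prod_i\Big(\inf_{y>0}\frac{1+y}{y^\delta}\Big)^{\pi_i}=\prod_i\delta^{-\ell_i}(1-\delta)^{-\pi_i(1-\delta)} .
\]
Substituting in \eqref{e:AO} yields
\begin{equation}\label{e:bethe}
\E\det(\Lambda+M_{X_S})\ge\Rel\prod_i\frac{(1-\ell_i)^{1-\ell_i}}{(1-\delta)^{\pi_i(1-\delta)}}=\Rel\cdot e^{-\sum_ib(\pi_i)},
\end{equation}
where
\[
b(x)=x\psi(\delta)-\psi(\delta x)=\sum_{j\ge2}\frac{\delta^j(x-x^j)}{j(j-1)} .
\]
Under fractional PVS, the expected inverse determinant is at most the reciprocal of the left-hand side of \eqref{e:bethe}. Together with $r\le k$, this proves \eqref{e:frac}.

Since $x-x^j\le(j-1)x(1-x)\le(j-1)/4$, we have $b(x)\le\delta^2/(8(1-\delta))$. This gives \eqref{e:large}. Finally, the series shows that $b$ is concave, nondecreasing on $[0,1/2]$, and nondecreasing in $\delta$. If $k\le N/2$, then $\sum_ib(\pi_i)\le Nb(r/N)\le Nb(k/N)$. Replacing $\delta$ by $p/k$ gives \eqref{e:small}. \qed

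\section{Proof of Proposition~\ref{p:had}}\label{a:had}

The space $\R^q$ contains $q/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm q^{-1/2}$ \cite{CS}. Like the equiangular lines of de Caen \cite{dC}, our example extends these bases by a few coordinates.

Pick a vector $e$ in one of the bases, and index the others as $B_\omega$, with $\omega\in E=\mathbb F_2^{2j-1}$. Change signs so that $\ip be=q^{-1/2}$ for all $b\in B_\omega$. Then $\sum_{b\in B_\omega}b=\sqrt q\,e$. Write $E=E_1\oplus E_2$ with dimensions $j$ and $j-1$. Choose $a_0\notin E_1\cup E_2$, and let $\mathcal A=a_0+(E_1\cup E_2)$. This set has $p-q$ elements and does not contain $0$. Every element of $E$ equals $a+a'$ for at least two ordered pairs in $\mathcal A^2$.

The design space consists of the $n=q^2/2$ pairs $x=(\omega,b)$ with $b\in B_\omega$, and
\[
\phi(\omega,b)=\Big(\sqrt q\,b,\ \big((-1)^{a\cdot\omega}\big)_{a\in\mathcal A}\Big).
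\]
We have $|\phi|^2=p$. Orthogonality of characters gives $\sum_x\phi(x)\phi(x)^T=nI$, the off-diagonal block vanishing because $0\notin\mathcal A$. By the arithmetic--geometric mean inequality, $\Rel=k^p$.

Consider a design with multiplicities $m_x$. Set $z_x=m_x-k/n$ and $Z_\omega=\sum_bz_{(\omega,b)}$. Then $|z_x|\ge1/2$ and $\sum_\omega Z_\omega=0$. The upper diagonal block of $M_X-kI=\sum_xz_x\phi(x)\phi(x)^T$ has squared Frobenius norm
\[
q^2\sum_xz_x^2+q\sum_{\omega\ne\omega'}Z_\omega Z_{\omega'}=q^2\sum_xz_x^2-q\sum_\omega Z_\omega^2 .
\]
With $\hat Z(a)=\sum_\omega(-1)^{a\cdot\omega}Z_\omega$, the lower diagonal block has squared norm
\[
\sum_{a,a'\in\mathcal A}\hat Z(a+a')^2\ge2\sum_{a\in E}\hat Z(a)^2=q\sum_\omega Z_\omega^2 .
\]
Hence $\Delta=M_X/k-I$ satisfies $\varrho^2:=\|\Delta\|_F^2\ge q^4/(8k^2)$, and $\tr\Delta=0$.

We may assume that $M_X$ is invertible. Each eigenvalue $\lambda$ of $\Delta$ then lies in $(-1,\varrho]$, so
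\[
\lambda-\log(1+\lambda)=\lambda^2\int_0^1\frac{s\,ds}{1+s\lambda}\ge\frac{\lambda^2}{2(1+\varrho)} .
\]
Summing gives $-\log\det(I+\Delta)\ge\varrho^2/(2(1+\varrho))$. This is increasing in $\varrho$, and the result follows. \qed

\section{Proof of Proposition~\ref{p:gauss}}\label{a:gauss}

Let $s=\lceil\sqrt k\rceil$. If $s>p/4$, then $k\psi(p/k)\le p^2/k\le64$ and there is nothing to prove. Assume that $s\le p/4$, and let the $n$ feature vectors be independent standard Gaussian vectors of $\R^p$.

For uniform weights $\nu$, the determinant of $G_\nu$ is distributed as $(k/n)^p\prod_{j=n-p+1}^n\chi_j^2$, with independent factors. We have $\E[1/\chi^2_j]=1/(j-2)$ and $(n-2)_p\ge(n)_p/6$. By Markov's inequality,
\begin{equation}\label{e:rel}
\Rel\ge k^p\gamma_{n,p}/12\qquad\text{with probability at least }1/2 .
\end{equation}

In an optimal design, every multiplicity $m$ is at most $1+k/p$. Otherwise, removing one copy would multiply the determinant by at least $1-1/m>(1+p/k)^{-1}$. Duplicating the remaining point of largest leverage would then multiply it by at least $1+p/k$, a contradiction.

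Fix multiplicities that obey this bound, and pad them with zeros to a list $m_1,\dots,m_k$. Then $M_X=Z^TDZ$, where $D=\operatorname{diag}(m_i)$ and $Z$ is a standard Gaussian $k\times p$ matrix. The matrix $U=Z(Z^TZ)^{-1/2}$ is independent of $Z^TZ$, and
\[
\det M_X=\det(Z^TZ)\det(U^TDU).
\]
Since $\E(\chi_j^2)^s\le j^se^{s^2/j}$, we have $\E\det(Z^TZ)^s\le(k)_p^s\,e^{s^2(1+\log k)}$. For the second factor, use $\log\det A\le\tr(A-I)$, the identity $\E[ZZ^T\mid U]=kUU^T$ and Jensen's inequality:
\[
\E\det(U^TDU)^s\le\E\exp\Big(\frac sk\tr\big(Z^T(D-I)Z\big)\Big)=\prod_i(1-y_i)^{-p/2},\qquad y_i=\frac{2s(m_i-1)}k .
\]
Here $|y_i|\le1/2$ and $\sum_iy_i=0$. Also $\sum_i(m_i-1)^2=\sum_im_i(m_i-1)\le k^2/p$. The product is thus at most $\exp(\frac p2\sum_iy_i^2)\le e^{2s^2}$.

There are at most $n^k$ designs. By Markov's inequality and a union bound, with probability at least $3/4$,
\[
\max_X\det M_X\le(k)_p\,(4n^k)^{1/s}e^{s(3+\log k)} .
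\]
This event intersects \eqref{e:rel}, and \eqref{e:psi} completes the proof. \qed

\section{Proof of Proposition~\ref{p:key}}\label{a:key}

We write $\lesssim$ for inequalities up to an absolute constant. Let $v\sim\mu$ be independent of all other variables, and set
\[
R=(I+tM)^{-1},\qquad Y=v^TRv\in[0,1],\qquad\kappa=p^2\,\E\ip{u_1}v^4,\qquad\Gamma=e^6(1+g).
\]
Taking $t=0$ shows that $g\ge0$. We repeatedly use that $\E\ip va^2=|a|^2/p$ for a fixed vector $a$. For a function $f$, let $\Delta_f=p\int f(v)vv^Td\mu(v)$. Then
\begin{equation}\label{e:energy}
\|\Delta_f\|_F^2=p^2\iint f(v)f(v')\ip v{v'}^2d\mu(v)\,d\mu(v')\le p\int f^2d\mu .
\end{equation}

\subsection{Consequences of a small gain}

\begin{lem}\label{l:tilt}
Let $0\le t\le\tau$, and let $f$ be a random function, independent of $v$, with $|f|\le1/4$. Then
\[
p\,\E[f(v)(Y-\E Y)]-\E\|\Delta_f\|_F^2\le\Gamma .
\]
Moreover, $p\var Y\le6\Gamma$.
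\end{lem}
\begin{proof}
We first prove both bounds with $\Gamma(t)=1+g+\Phi(t)-\E\log\det(I+tM)$ in place of $\Gamma$.

Let $\bar f=\int f\,d\mu$ and $\mu'=(1+f-\bar f)\mu$. This is a probability measure with $pG_{\mu'}=I+\Delta$, where $\Delta=\Delta_f-\bar fI$ has operator norm at most $1/2$. Apply $\log(1+x)\ge x-x^2$ to the eigenvalues of $R^{1/2}\Delta R^{1/2}$:
\[
V(t)\ge\log\det(I+tM)+\tr(R\Delta)-\|\Delta\|_F^2 .
\]
With $\bar Y=\tr R/p$, we have
\[
\tr(R\Delta)-\|\Delta\|_F^2=p\int f\,(Y-\E Y)\,d\mu-\|\Delta_f\|_F^2+p\bar f^2-p\bar f(\bar Y-\E Y).
\]
The last two terms sum to at least $-p(\bar Y-\E Y)^2/4$. Deleting one $u_a$ increases $\tr R$ by an amount in $[0,t]$, so the Efron--Stein inequality gives $p\var\bar Y\le kt^2/p\le1$. Taking expectations proves the first bound with $\Gamma(t)$. Choosing $f=(Y-\E Y)/4$ and using \eqref{e:energy} gives $p\var Y\le6\Gamma(t)$.

It remains to show that $\Gamma(t)\le\Gamma$. The expression defining $\Phi(t)$ is strictly convex in $\log s$. Let $s$ be its minimizer, $\theta=(1+st/p)^{-1}$ and $h(y)=ty/(1+ty)$. Stationarity reads $s=k/(1+t\theta)$, and so
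\begin{equation}\label{e:Phi}
\Phi'(t)=s\theta\le k,\qquad t\Phi'(t)=p(1-\theta)=kh(\theta).
\end{equation}
Let $m=\E Y$, and let $R_1\succeq R$ be the resolvent with $u_1$ deleted. By the Sherman--Morrison formula and $h''\ge-2t^2$,
\[
t\frac{d}{dt}\E\log\det(I+tM)=p(1-m)=k\,\E h(u_1^TR_1u_1)\ge k\,\E h(Y)\ge kh(m)-kt^2\var Y .
\]
If $m>\theta$, comparing with \eqref{e:Phi} gives $p(m-\theta)\le kt^2\var Y$. This also holds if $m\le\theta$. Thus
\[
\Gamma'(t)=p(m-\theta)/t\le kt\var Y\le6\Gamma(t).
\]
Since $\Gamma(0)=1+g$ and $t\le1$, Gr\"onwall's lemma gives $\Gamma(t)\le\Gamma$.
\end{proof}

\begin{lem}\label{l:kappa}
We have $\kappa\lesssim\Gamma/\tau$.
\end{lem}
\begin{proof}
Take $t=\tau$. Set $q_a=\ip{u_a}v^2$ and $T=\sum_a(1/p-q_a)$. Then $\E T=0$ and $\E T^2\le k\kappa/p^2$. Write
\[
Y=v^TR_1v-tD_1,\qquad D_1=\frac{(v^TR_1u_1)^2}{1+tu_1^TR_1u_1}.
\]
By symmetry and $kt=p$, we get $\E[TY]=p\,\E[q_1D_1]-\E D_1$, where $\E D_1\le1/p$.

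Operator convexity of the inverse gives $\bar R:=\E R_1\succeq I/2$. Hence
\[
2\,\E[q_1D_1]\ge\E[q_1(v^T\bar Ru_1)^2]\ge\tfrac14\E q_1^2 .
\]
The last step holds because the difference is the double integral of the kernel
\[
\ip uv^2\cdot v^T(\bar R-I/2)u\cdot v^T(\bar R+I/2)u,
\]
which is positive semidefinite by the Schur product theorem. So $\E[TY]\ge(\kappa/8-1)/p$. Cauchy--Schwarz and Lemma~\ref{l:tilt} give $\kappa/8-1\le\sqrt{6\kappa\Gamma/\tau}$, and the claim follows.
\end{proof}

We must show that $\Gamma\gtrsim\tau^2\sqrt p/\log p$. Since $\Gamma\ge1$, we may assume that $p$ is large and that $\Gamma\le\tau^2\sqrt p/\log p$. Then
\begin{equation}\label{e:ass}
\tau\ge p^{-1/4},\qquad\kappa\lesssim\tau\sqrt p/\log p .
\end{equation}

\subsection{The interaction between two sample points}

Let $\eps>0$ be a small absolute constant, to be fixed below, and set
\[
t=\eps\tau,\qquad\rho=t\sqrt{k/p}=\eps\sqrt\tau,\qquad n=\lfloor\eps^2k\rfloor .
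\]
Partition $\{1,\dots,k\}$ into $A$, $B$ and $K$, with $|A|=|B|=n$. Fix $a\in A$ and $b\in B$, and write $u=u_a$ and $w=u_b$. Let $\E_a$ and $\E_b$ denote integration over $u$ and $w$. Let $\cF$ be generated by $u$, $w$ and $u_K=(u_c)_{c\in K}$. Define
\[
\omega=\ip vu\ip vw,\qquad J(u,w,u_K)=t^{-2}\,\E\big[\omega\,(1-\E_a)(1-\E_b)Y\bigm|\cF\big].
\]
The function $J$ does not depend on the choice of $a$ and $b$.

\begin{lem}\label{l:J}
If $\eps$ is small enough and $p$ is large enough, then $\E|J|\gtrsim\rho\,p^{-5/2}$.
\end{lem}
\begin{proof}
The implicit constants in this proof do not depend on $\eps$.

\emph{Step 1: an exact formula.} Let $R_0$ be the resolvent with $u$ and $w$ deleted. Set
\begin{gather*}
x=v^TR_0u,\qquad y=v^TR_0w,\qquad z=u^TR_0w,\\
\alpha=1+tu^TR_0u,\qquad\beta=1+tw^TR_0w,\qquad\lambda=(\alpha\beta-t^2z^2)^{-1}\in[1-2t,1].
\end{gather*}
The Woodbury formula gives
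\[
Y=v^TR_0v-\frac{tx^2}\alpha-\frac{ty^2}\beta+t^2D,\qquad
D=\lambda\Big[2xyz-tz^2\Big(\frac{x^2}\alpha+\frac{y^2}\beta\Big)\Big].
\]
None of the first three terms depends on both $u$ and $w$. Therefore
\[
J=\E[\omega D\mid\cF]+J',\qquad J'=\E[\omega(\E_a\E_bD-\E_aD-\E_bD)\mid\cF].
\]

\emph{Step 2: moment bounds.} Let $S=\sum_{i\ne a,b}(u_iu_i^T-I/p)$, and let $S_K$ be the part of this sum indexed by $K$. The summands are independent and centered. They have operator and Frobenius norms at most $1$, and mean square at most $I/p$. Expanding the traces gives
\[
\E\tr S^2\le k,\qquad\E\tr(S-S_K)^2\le2n,\qquad\E\tr S^4\le k+3k^2/p\le4k^2/p .
\]
With $\vartheta=(1+t(k-2)/p)^{-1}\in[1-\eps,1]$, the resolvent identity reads
\[
R_0=\vartheta I-t\vartheta SR_0=\vartheta I-t\vartheta^2S+t^2\vartheta^2S^2R_0 .
\]
Define the $\cF$-measurable variable $\zeta=u^T(\vartheta I-t\vartheta^2S_K)w$. Then
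\begin{equation}\label{e:m1}
\E\zeta^2\le\frac2p,\qquad\E(z-\zeta)^2\le\frac2{p^2}\Big(2nt^2+\frac{4t^4k^2}p\Big)\le\frac{12\eps^2\rho^2}p .
\end{equation}
Next, $\E x^2y^2\le p^{-2}$ and $\E\|R_0-\vartheta I\|_F^2\le\rho^2p$. Decompose
\[
\lambda xy-\vartheta^2\omega=(\lambda-1)xy+(x-\vartheta\ip vu)y+\vartheta\ip vu(y-\vartheta\ip vw).
\]
Integrating first over $u$ and $w$ in each term, we obtain
\begin{equation}\label{e:m2}
\E(\lambda xy-\vartheta^2\omega)^2\le(2t+2\rho)^2/p^2\le16\eps^2/p^2 .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{e:m3}
\E|\omega|^3=\E\big(\E_a|\ip vu|^3\big)^2\le\kappa/p^3 .
\end{equation}

We finally bound $J'$. We have $|\E_aD|\le3|y|/p+\E_a[z^2x^2]$. Here $\E y^4\le1/p$, while $\E_a[z^2x^2]$ is at most $1/p$ and has mean at most $p^{-2}$. Thus $\E h^4\lesssim p^{-5}$ for $h=\E_aD$, and by Jensen's inequality also for $h=\E_a\E_bD$. Neither function depends on $u$, so $\E[\omega h\mid\cF]=\ip u\chi$ with $\chi=\E[\ip vw\,h\,v\mid w,u_K]$. Testing $\chi$ against unit vectors gives $|\chi|^2\le p^{-1}\E[\ip vw^2h^2\mid w,u_K]$. Hence
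\[
\E\ip u\chi^2\le p^{-2}(\kappa/p^2)^{1/2}(\E h^4)^{1/2}.
\]
The term $\E_bD$ is symmetric, so
\begin{equation}\label{e:m4}
\E J'^2\lesssim\sqrt\kappa\,p^{-11/2}.
\end{equation}

\emph{Step 3: a change of measure.} Let $P=\E[\omega^2\mid\cF]$, a function of $(u,w)$ with mean $p^{-2}$. Let $\Q$ be the probability measure with density $p^2P$. If $W\ge0$ and $\E W\le m$, then
\[
\Q(W>50mp^2P)=\E\big[p^2P\,\mathbf 1\{p^2P<W/(50m)\}\big]\le1/50 .
\]
Apply this to $W=1$, to $W=\ip uw^2$, and to the conditional expectations given $\cF$ of the five quantities in \eqref{e:m1}--\eqref{e:m4}. Put $\ell=t\sqrt{kP}=\rho\sqrt{pP}$. Outside an event of $\Q$-probability at most $7/50$,
\begin{gather}
P\gtrsim p^{-2},\qquad\ip uw^2\lesssim pP,\qquad\E[|\omega|^3\mid\cF]\lesssim\kappa P/p,\label{e:g1}\\
\zeta^2\lesssim pP,\qquad\E[(z-\zeta)^2\mid\cF]\lesssim\eps^2\ell^2,\label{e:g2}\\
\E[(\lambda xy-\vartheta^2\omega)^2\mid\cF]\lesssim\eps^2P,\qquad J'^2\lesssim\sqrt\kappa\,p^{-7/2}P.\label{e:g3}
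\end{gather}

The conditions \eqref{e:g1} involve only $(u,w)$. Fix such a pair. Under $\Q$, the vectors $u_c$, $c\in K$, are still independent with law $\mu$. So $\zeta$ is a constant minus $t\vartheta^2$ times a sum of $|K|\ge k/2$ independent copies of $\omega$. Each copy has variance $P-\ip uw^2/p^2\ge P/2$, so $\zeta$ has standard deviation at least $\ell/8$. The error in the Berry--Esseen theorem is at most a constant times
\[
\frac{\kappa P/p}{\sqrt k\,P^{3/2}}\lesssim\frac\kappa{\sqrt k}\lesssim\frac1{\log p},
\]
by \eqref{e:ass}. For large $p$, we thus have $|\zeta|\ge\ell/100$ with conditional probability at least $9/10$. Let $\mathcal G$ be the event that this and \eqref{e:g1}--\eqref{e:g3} all hold. Then $\Q(\mathcal G)\ge1/2$.

\emph{Step 4: a lower bound on $\mathcal G$.} Write
\[
J=2\zeta\,\E[\omega\lambda xy\mid\cF]+2\,\E[\omega(z-\zeta)\lambda xy\mid\cF]
-t\,\E\Big[\omega\lambda z^2\Big(\frac{x^2}\alpha+\frac{y^2}\beta\Big)\Bigm|\cF\Big]+J' .
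\]
We estimate the four terms on $\mathcal G$.
\begin{itemize}
\item By \eqref{e:g3} and Cauchy--Schwarz, the first term is $2\zeta P(1+O(\eps))$.
\item Given $\cF$, the variables $\omega$ and $z-\zeta$ are independent, and $\E[(\lambda xy)^2\mid\cF]\lesssim P$. By Cauchy--Schwarz, the second term is $O(\eps\ell P)=O(\eps|\zeta|P)$.
\item The integral of $|\omega|(x^2+y^2)$ over $v$ is at most $2\sqrt{P/p}$, and $\E[z^2\mid\cF]\lesssim\zeta^2$. Since $|\zeta|\lesssim\sqrt{pP}$, the third term is $O(t|\zeta|P)=O(\eps|\zeta|P)$.
\item By \eqref{e:ass}, $|J'|/(|\zeta|P)\lesssim(\kappa/p)^{1/4}/\rho\lesssim\eps^{-1}p^{-1/16}$.
\end{itemize}
Fix $\eps$ small and then take $p$ large. On $\mathcal G$, we get $|J|\ge|\zeta|P\gtrsim\rho\,p^{-1/2}P$. Since $\E[P\mathbf 1_{\mathcal G}]=p^{-2}\Q(\mathcal G)$, the lemma follows.
\end{proof}

\subsection{A profitable reweighting}

From now on, $\eps$ is fixed. For $i\in A\cup B$, generate $u_i$ as $u_i^{\sigma_i}$, where $u_i^+,u_i^-\sim\mu$ and the uniform sign $\sigma_i$ are all independent. Set $\xi_{ab}=\operatorname{sign}J(u_a^+,u_b^+,u_K)$, which does not depend on the signs, and
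\[
F(v)=\tau\sum_{a\in A,\,b\in B}\sigma_a\sigma_b\,\xi_{ab}\ip v{u_a^+}\ip v{u_b^+}.
\]
Averaging $\sigma_a\sigma_bY$ over $\sigma_a,\sigma_b,u_a^-,u_b^-$ gives $\frac14(1-\E_a)(1-\E_b)Y$, evaluated at $(u_a^+,u_b^+)$. As $\E F=0$, Lemma~\ref{l:J} yields
\begin{equation}\label{e:cor}
p\,\E[F(v)(Y-\E Y)]=\tfrac14\,p\tau n^2t^2\,\E|J|\gtrsim\tau^{3/2}\sqrt p .
\end{equation}
The products $\sigma_a\sigma_b$ are orthonormal and $|\xi_{ab}|\le1$. With $v'$ an independent copy of $v$, the equality in \eqref{e:energy} thus gives
\begin{equation}\label{e:en}
\E\|\Delta_F\|_F^2\le\tau^2n^2p^2\,\E\big[\ip v{v'}^2\ip vu\ip{v'}u\ip vw\ip{v'}w\big]=\tau^2n^2\kappa/p^2\le\kappa .
\end{equation}

It remains to truncate $F$. Let $s_A=\tau\sum_{a\in A}\ip v{u_a^+}^2$, and define $s_B$ likewise. The variance of $F(v)$ over the signs is at most $s_As_B$. Given $v$, the sums $s_A$ and $s_B$ are independent with mean $n/k\le1$. Therefore
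\[
\E[F^2\mathbf 1_{s_A>2}]\le\E[s_A\mathbf 1_{s_A>2}]\le2\,\E\var(s_A\mid v)\le2\tau\kappa/p,
\]
and the same bound holds for $s_B$.

Bonami's inequality \cite[Chapter~9]{OD} states that $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$ and any polynomial of degree two in independent uniform signs. Take $r=2\log p$ and $L=2er$. For large $p$,
\[
\E\big[F^2\mathbf 1_{|F|>L}\mathbf 1_{s_A,s_B\le2}\big]\le L^{2-r}(2r)^r=L^2/p^2\le1/p .
\]
Let $\tilde F=\max(-L,\min(L,F))$. By Lemma~\ref{l:kappa}, $p\,\E(F-\tilde F)^2\le4\tau\kappa+1\lesssim\Gamma$. Combine this with $p\var Y\le6\Gamma$, \eqref{e:energy}, \eqref{e:cor} and \eqref{e:en}. For absolute constants $c,C>0$,
\[
p\,\E[\tilde F(v)(Y-\E Y)]\ge c\tau^{3/2}\sqrt p-C\Gamma,\qquad\E\|\Delta_{\tilde F}\|_F^2\le C\Gamma/\tau .
\]
Finally, apply Lemma~\ref{l:tilt} to $f=\eta\tilde F$ with $\eta=\sqrt\tau/(4L)$:
\[
\Gamma\ge\eta\big(c\tau^{3/2}\sqrt p-C\Gamma\big)-C\eta^2\Gamma/\tau\ge\frac{c\tau^2\sqrt p}{4L}-2C\Gamma .
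\]
Hence $\Gamma\gtrsim\tau^2\sqrt p/\log p$. \qed

\section{Proof of Proposition~\ref{p:two}}\label{a:two}

\emph{One run with $\Lambda=0$.} Fix the first sample and $t$. Write $\det(yM+zG_{\mu_t})=\sum_iD_iy^iz^{p-i}$. By the Cauchy--Binet formula,
\[
(p-i)!\,D_i=\sum_{|T|=i}\E\det(u_T,v_1,\dots,v_{p-i})^2\ge0,
\]
where $T\subset\{1,\dots,k\}$ and the $v_l$ are independent with law $\mu_t$. By the same formula, the random design of Step~3 with $x=j/p$ has expected determinant
\[
\sum_i(k-i)_{p-i}\,x^i(1-x)^{p-i}D_i\ \ge\ \frac{(k)_p}{p+1}\cdot\frac{D_j}{\binom pj(k)_j}.
\]
The inequality holds because $j$ is a mode of the binomial law with parameters $p$ and $j/p$.

For every $s>0$, we have $(k)_j\le k!\,e^ss^{j-k}$. Using $k!\le e\sqrt k\,(k/e)^k$ and optimizing over $s$ gives $\sum_j\binom pj(k)_j(t/p)^j\le e\sqrt k\,e^{\Phi(t)}$. Thus
\[
e^{V(t)}=p^p\sum_jD_j(t/p)^j\le p^p\,e\sqrt k\,e^{\Phi(t)}\max_j\frac{D_j}{\binom pj(k)_j}.
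\]
By \eqref{e:iso}, the output of the run satisfies, for every $t$ on the grid,
\[
Z:=\log\frac{\Rel}{\det M_X}\le\log\frac1{\gamma_{k,p}}-\big(V(t)-\Phi(t)\big)+\log\big(e(p+1)\sqrt k\big).
\]
The function $V$ is nondecreasing and $\Phi'\le k$ by \eqref{e:Phi}. Rounding $t$ up to the grid therefore costs at most $1$. Proposition~\ref{p:key} gives
\[
m:=\E Z\le\log\frac1{\gamma_{k,p}}-c\,\tau^2\frac{\sqrt p}{\log p}+C\log k .
\]

Step~3 takes polynomial time. Suppose that the points already fixed have information matrix $M_0$, and that the $k'$ remaining $u_a$ have information matrix $M'$. The conditional expected determinant is $\sum_{i,l}(k'-i)_l\,x^i(1-x)^lD_{il}$, where $D_{il}$ is the coefficient of $y^iz^l$ in $\det(M_0+yM'+zG_{\mu_t})$ and $i+l\le k'$. These coefficients are found by interpolation.

\emph{Several runs.} The deterministic design of Section~\ref{s:sim} has loss at most $p$. Return the best among it and $p(p+1)$ independent runs. If $m>p$, the loss is at most $m$. Otherwise, since $Z\ge0$, Markov's inequality gives $\mathbb P(Z>m+1)\le p/(p+1)$. All runs then exceed $m+1$ with probability at most $e^{-p}$, so $e^{\cL(X)}\le e^{m+1}+1\le e^{m+2}$. This proves the case $\Lambda=0$.

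\emph{General priors.} Change basis so that $H=I$ and $G_{\nu_\star}=\operatorname{diag}(\lambda_i)$. Then $\Lambda=\operatorname{diag}(1-\lambda_i)$, $\Rel=1$ and $p-d=\sum_i(1-\lambda_i)$. Let $s_0=c_0\tau^2\sqrt p/\log p$, where $c_0>0$ is a small absolute constant.

If $p-d\ge s_0$, use fractional PVS. By \eqref{e:frac} and \eqref{e:psi},
\[
\cL(X)\le k\psi(d/k)\le k\psi(p/k)-\frac{p^2-d^2}{2k}\le\log\frac1{\gamma_{k,p}}+1+\log k-\frac{\tau s_0}2 .
\]

If $p-d<s_0$, let $T=\{i:\lambda_i\ge1/2\}$. Its size is $p'\ge p-2s_0\ge3p/4$, so $p'\ge2$. Expanding the determinant in principal minors gives, for every design,
\[
\det(\Lambda+M_X)\ge\det\big((M_X)_{T,T}\big)\prod_{i\notin T}(1-\lambda_i).
\]
Apply the case $\Lambda=0$ to the features $(\phi_i)_{i\in T}$ on the support of $\nu_\star$. The relaxed value of that problem is at least $\prod_{i\in T}\lambda_i$. Moreover, $\gamma_{k,p'}\ge\gamma_{k,p}$ and $\max(\lambda_i,1-\lambda_i)\ge e^{-2(1-\lambda_i)}$. Hence
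\[
\cL(X)\le\log\frac1{\gamma_{k,p}}-\frac c4\,\tau^2\frac{\sqrt p}{\log p}+2s_0+C\log k .
\]
Taking $c_0\le c/16$ completes the proof. \qed

\end{document}
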